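# OPTIMAL MARGIN SYNTHESIS: WHAT ONE MASK CAN BUILD FROM RANDOM WEIGHTS

Claude

*Autonomous unpublished manuscript*

## Abstract

One binary mask on frozen Gaussian weights can make many task margins positive. For $K$ readouts with entries in $[-1,1]$ and alignment $d$, the main theorem behind the *Lottery Circuit Hypothesis* guarantees this with probability $1-\delta$ at width $O(\log(K/\delta)/d^2)$. We show that, for $d$ and $\delta$ below an absolute constant, the optimal worst-case width is

$$\Theta\!\left(\frac{\log(1+d\sqrt K)}{d^2}+\frac{\log(1/\delta)}{d}\right).$$

At fixed $K$ and $\delta$, the dependence on alignment falls from quadratic to linear, which no coordinatewise pruning rule can achieve. The result follows from a two-sided theorem for arbitrary readouts: pruning and box-constrained training reach the same margins up to an explicit error. The theorem holds for all targets on a single draw, needs no common sign orientation, and finds its masks in randomised polynomial time.

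## 1 Introduction

A circuit found by masking may have been built by the search that found it. Anonymous (2026) demonstrate this in randomised transformers and explain it through *margin synthesis*. Their Theorem 2 concerns $n$ Gaussian weights of scale $\sigma/\sqrt n$ and $K$ readouts of root-mean-square size at most $v$. If some sign vector has average alignment at least $d$ with every readout, keeping the weights that agree with it raises all margins by at least

$$\frac{\sigma d\sqrt n}{\sqrt{2\pi}}-\sigma v\sqrt{2\log(K/\delta)}\tag{1}$$

with probability at least $1-\delta$.

That theorem analyses one mask, whereas circuit search ranges over all masks. We ask what the best mask achieves. Let $B$ bound the readout entries, and put

$$\rho=\min\{1,\,dB/v^2\},\qquad \Lambda=\log(1+\rho\sqrt K)+\rho\log(1/\delta).\tag{2}$$

We prove that $\log(K/\delta)$ in Eq. (1) can be replaced by a constant multiple of $\Lambda$, and by nothing of smaller order. The quantity $\Lambda$ never exceeds $\log(2K/\delta)$, and it tends to zero with $d$. We make three contributions:

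1. We describe the margin vectors reachable by pruning, for any readout matrix, and construct the masks efficiently (Theorem 1 and Corollary 2).
2. We prove a lower bound that matches in $n,K,d,v,B$ and $\delta$, and show that coordinatewise rules miss it (Theorem 3 and Proposition 4).
3. We reduce the dependence on $K$ to a logarithm for structured readouts, keeping the width linear in $1/d$ (Theorem 5).

## 2 Related work and preliminaries

**The shared-mask model** We use the model of Anonymous (2026). A fixed matrix $H\in\mathbb R^{K\times n}$ has rows $h_i$, and $X\sim\mathcal N(0,I_n)$. A mask $m\in\{0,1\}^n$ gives the margins

$$\widetilde r_i(m)=b_i+\frac{\sigma}{\sqrt n}\langle h_i,m\odot X\rangle .$$

Write $v_i=\|h_i\|_2/\sqrt n$. An *orientation* is any $q\in[-1,1]^n$, with alignments $d_i(q)=\langle h_i,q\rangle/n$. The best alignment and the best margin gain are

$$d^\star=\max_{q\in[-1,1]^n}\min_i d_i(q),\qquad G=\max_m\min_i\big(\widetilde r_i(m)-b_i\big).$$

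Both are nonnegative. We have $d^\star>0$ exactly when some real weight vector raises every margin, which is weaker than the existence of a common sign orientation.

**Strong lottery tickets and subset sums** Pruning random networks can approximate target networks (Malach et al., 2020; Pensia et al., 2020). The subset-sum arguments in this area give very small errors when many random terms share a direction, or when the summands are independent Gaussian vectors (Becchetti et al., 2022). Here every weight has its own arbitrary direction.

**Sparsification with chosen coefficients** Grønlund et al. (2019) show that $\Theta(\log(Kd^2)/d^2)$ hypotheses are necessary and sufficient to preserve a boosting margin to within $d$, for $d\gtrsim K^{-1/2}$. This is the closest earlier rate to ours. Zonotope sparsification is also related (Bourgain et al., 1989; Reis & Rothvoss, 2026). These results choose new real coefficients, while a mask can only keep or delete coefficients already drawn.

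**Discrepancy and Gaussian width** Discrepancy theorems round a given fractional mask (Spencer, 1985; Lovett & Meka, 2015; Bansal, 2019). The recent proof of the Komlós conjecture gives constant error for unit columns (Guo et al., 2026). Our main difficulty precedes rounding: a good fractional mask must exist among the random weights. This can cost $\log K$ even for unit columns (§A.3). We resolve it by bounding the Gaussian width of a convex hull intersected with an $\ell_1$ ball. Bellec (2019) treats the intersection with a Euclidean ball, and we use his bound.

## 3 Constructing masks from a target orientation

**A fractional mask** Averaged over the draw, pruning can give a standard Gaussian coordinate any mean in $[-\mu,\mu]$, where $\mu=1/\sqrt{2\pi}$. We therefore aim at the weight vector $\mu q$. After discarding unusually large weights and shrinking the target slightly, a linear program finds a fractional mask with nearly the desired readouts. The shrinkage leaves room for one coordinate to correct fluctuations in the others.

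**From a fractional mask to a binary mask** A discrepancy algorithm then rounds this solution. Its error is at most a constant multiple of the error already allowed.

## 4 From random weights to optimal margins

**Pruning matches bounded training.** With $d=d^\star>0$, Corollary 2 gives

$$G=\frac{\sigma d^\star\sqrt n}{\sqrt{2\pi}}\pm O(\sigma v\sqrt\Lambda).$$

The leading term is the best gain available by training the standardised weights in $[-\mu,\mu]^n$.

**The optimal width has two regimes.** For $B=v=1$, the widths for a positive gain are as follows, up to constants.

| Regime | Anonymous (2026), sufficient | This paper, necessary and sufficient |
|---|---|---|
| $d\le K^{-1/2}$ | $\log(K/\delta)/d^2$ | $(\sqrt K+\log(1/\delta))/d$ |
| $d\ge K^{-1/2}$ | $\log(K/\delta)/d^2$ | $\log(2Kd^2)/d^2+\log(1/\delta)/d$ |

**The gain requires coordination.** Even for two comparisons, deciding each weight from its own value requires width of order $d^{-2}$. A sharper analysis of the sign mask could not give our rate.

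## 5 Conclusion

In the shared-mask model, linear separability determines whether margins can be synthesised, and a box-constrained linear program determines their leading size. The quantity $\Lambda$ determines the worst-case width. A search that coordinates its decisions can therefore construct task behaviour from far fewer random weights than the sign rule needs.

## A Theoretical statements

The letters $C,c$ denote positive absolute constants that may change between occurrences. Subscripted constants are fixed. Running times assume real arithmetic and count linear and semidefinite programs as solvable in polynomial time.

### A.1 Pruning reaches every bounded target

**Theorem 1** (two-sided shared-mask synthesis)**.** *Let $B,v>0$ satisfy $|h_{ij}|\le B$ and $v_i\le v$ for all $i,j$. Fix any $d>0$ and $\delta\in(0,1)$, and define $\Lambda$ by Eq. (2). With probability at least $1-\delta$, both of the following hold.*

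*(a) For every $q\in[-1,1]^n$, one can find in expected polynomial time a mask $m$ with*

$$\left|\widetilde r_i(m)-b_i-\frac{\sigma\sqrt n}{\sqrt{2\pi}}\,d_i(q)\right|\le C\sigma v\sqrt\Lambda\left(1+\frac{|d_i(q)|}{d}\right)\quad\text{for all }i.\tag{3}$$

*(b) For every mask $m$, some $q\in[-1,1]^n$ satisfies Eq. (3).*

For a prescribed $q$, divide each nonzero row by $v_i$ and take $d=\max_i|d_i(q)|/v_i$. This gives the row-wise bound of Anonymous (2026, Eq. 21) with $C\sqrt\Lambda$, computed for the rescaled matrix, in place of $\sqrt{2\log(K/\delta)}$.

**Corollary 2** (best gain and sufficient width)**.** *If $d^\star=0$, then $G=0$. If $d^\star\ge d>0$, then with probability at least $1-\delta$,*

$$G\ge\frac{\sigma d\sqrt n}{\sqrt{2\pi}}-C\sigma v\sqrt\Lambda .$$

*If $d^\star=d$, then also $G\le\sigma d\sqrt n/\sqrt{2\pi}+C\sigma v\sqrt\Lambda$ on the same event. Consequently, when $d^\star\ge d$, a width sufficient for $G>T\ge0$ is*

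$$n>\frac{2\pi}{\sigma^2d^2}\big(T+C\sigma v\sqrt\Lambda\big)^2.\tag{4}$$

If exact margins differ from $\widetilde r_i$ by at most $\kappa$ uniformly over masks, taking $T=\max_i[\tau_i-b_i+\kappa]_+$ meets all exact targets $\tau_i$.

### A.2 Limits of synthesis

**Theorem 3** (matching lower bound)**.** *There is $c_0>0$ with the following property. Let $n,K\ge1$, $0<v\le B$, $0<d\le c_0v$ and $0<\delta\le c_0$. Then some $H$ with $|h_{ij}|\le B$, $v_i\le v$ and $d_i(\mathbf 1)=d$ for all $i,j$ satisfies*

$$\Pr\left\{G\le\left[\frac{\sigma d\sqrt n}{\sqrt{2\pi}}-c\sigma v\sqrt\Lambda\right]_+\right\}>\delta .$$

Thus Eq. (4), with $c$ in place of $C$, is necessary in the worst case, even when a common sign orientation exists.

**Proposition 4** (coordinatewise rules need quadratic width)**.** *Let $n$ be even, let $\chi\in\{-1,1\}^n$ have sum zero, and let $0<d\le1/2$. Take the two readouts $d\mathbf 1\pm\chi/2$. Suppose $m_j=f_j(X_j)$ for fixed measurable functions $f_j$. If $n\le1/(64d^2)$, then $\min_i(\widetilde r_i(m)-b_i)\le0$ with probability at least $3/32$.*

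On this instance, Corollary 2 succeeds once $n\ge C\log(2/\delta)/d$.

### A.3 Structured readouts

**Theorem 5** (synthesis under a factorisation)**.** *Suppose $H=FW$, where the rows of $F$ have Euclidean norm at most $1$ and the columns of $W$ have Euclidean norm at most $\gamma>0$. Then Theorem 1 and Corollary 2 hold with $v\sqrt\Lambda$ replaced by $\sqrt{d\gamma\log(16K/\delta)}$.*

A positive gain therefore needs only $n\ge C\gamma\log(16K/\delta)/d$. If each weight affects at most $t$ comparisons, one may take $F=I$ and $\gamma=B\sqrt t$.

The logarithm is needed. Let the rows be indicators of $K$ disjoint blocks of size $s$, so that $\gamma=1$ and $nd^\star=s$. Some block contains only negative weights with probability $1-(1-2^{-s})^K$. This exceeds $\delta$ when $\delta\le1/2$ and $s\le\log_2(K/(2\delta))$.

## B Theory: proofs

We remove the factor $\sigma/\sqrt n$ and write

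$$R=nd,\qquad V=v\sqrt n,\qquad \Delta=V\sqrt\Lambda,\qquad a=\rho\sqrt K,\qquad \ell=\log(16K/\delta).$$

Thus $\rho=\min\{1,BR/V^2\}$. Concavity and $1+\sqrt K\ge2K^{1/4}$ give $\log(1+a)\ge\frac\rho4\log(16K)$, so

$$\rho\ell\le4\Lambda.\tag{5}$$

For a standard Gaussian vector $g$, define

$$\mathcal U=\operatorname{conv}\{\pm h_i\},\qquad \mathcal U_R=\{u\in\mathcal U:\|u\|_1\le R\},\qquad w(R)=\mathbb E\sup_{u\in\mathcal U_R}\langle g,u\rangle .$$

### B.1 Results used from the literature

Below, $\xi$ is a vector of independent uniform signs.

- **(F1) Gaussian bounds.** An $L$-Lipschitz function of $g$ exceeds its mean by more than $L\sqrt{2t}$ with probability at most $e^{-t}$. The maximum of $N$ centred Gaussians of variance at most $\tau^2$ has mean at most $\tau\sqrt{2\log N}$.
- **(F2) Contraction** (Ledoux & Talagrand, 1991, Theorem 4.12). For 1-Lipschitz functions $\psi_j$ vanishing at zero, $\mathbb E\sup_t|\sum_j\xi_j\psi_j(t_j)|\le2\,\mathbb E\sup_t|\langle\xi,t\rangle|$, with $t$ ranging over any bounded set.
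- **(F3) Euclidean localisation** (Bellec, 2019, Proposition 1). The convex hull of $N\ge2$ points of the unit ball, intersected with the centred ball of radius $r$, has Gaussian width at most $4\sqrt{\max\{1,\log(4eNr^2)\}}$.
- **(F4) Spencer rounding** (Spencer, 1985; Lovett & Meka, 2015). Let $A\in[-1,1]^{K\times n}$, and let $x\in[0,1]^n$ have at most $k$ fractional coordinates, where $1\le k\le K$. In expected polynomial time one can find a binary $m$ with $\|A(m-x)\|_\infty\le C\sqrt{k\log(2K/k)}$.
- **(F5) Sub-isotropic covariance** (Bansal and Garg; see Bansal, 2019, Theorem 2.5). For any subspace of $\mathbb R^N$ of dimension at most $N/2$, a semidefinite program gives $U\succeq0$ vanishing on it, with $U_{jj}\le1$, $\operatorname{tr}U\ge N/4$ and $U\preceq4\operatorname{diag}U$.
- **(F6) Gram–Schmidt walk** (Bansal et al., 2018). If the columns of $W$ have norm at most one, any $x\in[0,1]^n$ can be rounded in polynomial time to a random binary $m$ with $\mathbb E e^{\langle z,W(m-x)\rangle}\le e^{C\|z\|_2^2}$ for all $z$.
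- **(F7) Nets** (Blumer et al., 1989). For a finitely supported distribution on $\mathbb R^k$ and $p\in(0,1)$, some set of at most $Ckp^{-1}\log(2/p)$ support points meets every halfspace of probability at least $p$.
- **(F8) Lower tails.** The Paley–Zygmund inequality gives $\Pr\{\langle\xi,z\rangle\ge\|z\|_2/2\}\ge3/32$. The reverse Chernoff bound gives $\Pr\{\operatorname{Bin}(s,1/2)\le(1-t)s/2\}\ge ce^{-Ct^2s}$ for $t\in[0,1]$.

### B.2 Gaussian width under an $\ell_1$ constraint

The main estimate combines Maurey's sampling method with the standard device of splitting chaining increments by coordinate size. Leverage scores control the large coordinates without any dependence on $n$.

**Lemma 6** (localised width)**.** $w(R)\le CV\sqrt{\log(1+a)}$.

*Proof.* If $a\ge K^{1/4}$, use $w(R)\le V\sqrt{2\log(2K)}$. Otherwise $\rho<1$. Rescale so that $B=1$, which gives $a=R\sqrt K/V^2$, and delete zero columns.

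*Step 1: a deterministic bound.* Let $\Pi$ be the orthogonal projection onto the row space of $H$. Put $y=\Pi g$ and $\omega_j=\Pi_{jj}>0$. Then $y_j\sim\mathcal N(0,\omega_j)$, $\sum_j\omega_j\le K$, and $\langle g,u\rangle=\langle y,u\rangle$ on the row space. Define

$$\|z\|_{(p)}=\Big(\frac1K\sum_j\omega_j|z_j|^p\Big)^{1/p},\qquad Q=\Big(\frac1K\sum_j\frac{y_j^4}{\omega_j}\Big)^{1/4}.$$

These norms are nondecreasing in $p$, and $\mathbb EQ^4\le3$. Factor $|y_jz_j|$ as $|z_j|^{1/2}\cdot|y_j|\omega_j^{-1/4}\cdot\omega_j^{1/4}|z_j|^{1/2}$. Hölder's inequality with exponents $2,4,4$ gives, for every $z\in\mathbb R^n$,

$$|\langle y,z\rangle|\le Q\sqrt{K\,\|z\|_1\,\|z\|_{(2)}}.\tag{6}$$

*Step 2: nets.* For a power of two $s\le K$, put $L_s=\log(3eK/s)$ and $p_s=2L_s+2$. Given $u\in\mathcal U_R$, average $s$ independent random elements of $\{\pm h_i\}$ with mean $u$, and call the result $\bar u$. Hoeffding's inequality in each coordinate gives $\mathbb E\|\bar u-u\|_{(p_s)}\le C\sqrt{p_s/s}$. Also $\mathbb E\|\bar u-u\|_2\le V/\sqrt s$. By Markov's inequality, one realisation meets both bounds within a factor of three.

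There are at most $\binom{2K+s-1}{s}\le e^{sL_s}$ averages. Group the points of $\mathcal U_R$ by their chosen average and pick a representative of each group. This defines $\pi_s:\mathcal U_R\to\mathcal U_R$, with at most $e^{sL_s}$ values, such that

$$\|u-\pi_su\|_{(p_s)}\le C\sqrt{L_s/s},\qquad \|u-\pi_su\|_2\le6V/\sqrt s.\tag{7}$$

*Step 3: increments.* For $s\ge2$, the increment $z=\pi_su-\pi_{s/2}u$ takes at most $e^{2sL_s}$ values. It satisfies $\|z\|_1\le2R$ and $\|z\|_{(p_s)}\le t:=C\sqrt{L_s/s}$. Write $z=z'+z''$, where $z'$ keeps the coordinates of magnitude at most $et$.

Since $\|z'\|_2^2\le2eRt$, (F1) gives $\mathbb E\max\langle y,z'\rangle\le C\sqrt{RtsL_s}$. For the other part,

$$\|z''\|_{(2)}^2\le(et)^{2-p_s}t^{p_s}=t^2e^{-2L_s}\le(ts/K)^2.$$

Equation (6) therefore gives $|\langle y,z''\rangle|\le Q\sqrt{2Rts}$ for all increments at once. In total, level $s$ contributes at most $C\sqrt R\,s^{1/4}L_s^{3/4}$ in expectation. The starting point $\pi_1u$ obeys the same bound with $s=1$, because $\|\pi_1u\|_2^2\le R$. As $L_{s/2^k}\le(1+k)L_s$, summing the levels yields

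$$\mathbb E\sup_{u\in\mathcal U_R}\langle g,\pi_su\rangle\le C\sqrt R\,s^{1/4}L_s^{3/4}.\tag{8}$$

*Step 4: the remainder.* If $a\le1$, take $s\in(K/2,K]$. Equations (6) and (7) give $|\langle y,u-\pi_su\rangle|\le CQ\sqrt R\,K^{1/4}$. Together with Eq. (8), this gives $w(R)\le C\sqrt R\,K^{1/4}=CV\sqrt a$, as required.

If $1<a<K^{1/4}$, take $s\in(K/(2a^4),K/a^4]$. Then $L_s\le C\log(1+a)$ and $\sqrt R\,s^{1/4}\le V/\sqrt a$, so the right side of Eq. (8) is at most $CV$. The vector $(u-\pi_su)/(2V)$ lies in $\mathcal U/V$ and has norm at most $3/\sqrt s$. By (F3), the remainder contributes at most $CV\sqrt{L_s}$. □

### B.3 Uniform control of selected sums

**Lemma 7** (uniform deviation)**.** *Let $\varphi$ be odd and 1-Lipschitz, and put $\mu_\varphi=\mathbb E[\varphi(X_1)]_+$. With probability at least $1-\delta/3$, every $u\in\mathcal U$ satisfies*

$$\Big|\sum_j[\varphi(X_j)u_j]_+-\mu_\varphi\|u\|_1\Big|\le\eta\Big(1+\frac{\|u\|_1}{R}\Big),\qquad \eta=4w(R)+\min\{V,\sqrt{BR}\}\sqrt{2\ell}.$$

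*Proof.* By symmetry, the sum has mean $\mu_\varphi\|u\|_1$. Let $Y$ be the supremum of the left side over $\mathcal U_R$. Symmetrise, and apply (F2) conditionally on $X$, with $t_j=|X_j|u_j$ and $\psi_j(t)=[t\varphi(X_j)/|X_j|]_+$. Since $(\xi_j|X_j|)_j$ is standard Gaussian and $\mathcal U_R$ is symmetric, $\mathbb EY\le4w(R)$.

As a function of $X$, $Y$ has Lipschitz constant at most $\sup_{\mathcal U_R}\|u\|_2\le\min\{V,\sqrt{BR}\}$. Hence $Y\le\eta$ with the stated probability, by (F1). If $\|u\|_1>R$, apply this bound to $Ru/\|u\|_1\in\mathcal U_R$ and use positive homogeneity. □

### B.4 Binary rounding

The next lemma combines (F4) with the walk and potential of Bansal (2019). We include the proof for completeness and claim no novelty for the method.

**Lemma 8** (rounding with bounded row norms)**.** *Let $A\in\mathbb R^{K\times n}$ have entries of magnitude at most $\beta$ and rows of Euclidean norm at most $\nu$. Any $x\in[0,1]^n$ can be rounded in expected polynomial time to a binary $m$ with*

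$$\|A(m-x)\|_\infty\le C\nu\sqrt{\log(1+K\beta^2/\nu^2)}.$$

*Proof.* Rescale so that $\beta=1$. Moving inside $\ker A$ leaves at most $K$ fractional coordinates, so (F4) always gives error $C\sqrt K$. This settles the case $K\le8\nu^2$. Otherwise put $L=\log(K/\nu^2)>2$. If $\nu^2\le L$, then $\log K\le2L$, and independent rounding suffices by Hoeffding's inequality. Assume now that $\nu^2>L$, and set $\theta=\sqrt L/(32\nu)\le1/32$ and $D=64\nu\sqrt L$.

Start a walk at $x^0=x$. A coordinate is *live* while it lies in $[1/n,1-1/n]$. Row $i$ becomes *marked* once $|\langle A_i,x^t-x\rangle|\ge D$. Stop when the number of live coordinates is at most twice the number of marked rows. Until then, apply (F5) on the live coordinates to the span of the marked rows, and step by $z=U^{1/2}\xi/(2n^2)$.

We have $\|z\|_1\le1/n$, so the walk stays in the cube. Marked rows do not move, so every row error stays at most $D+1$. Each step raises $\|x^t\|_2^2$ by at least $1/(16n^4)$ in conditional expectation, so the expected number of steps is polynomial.

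Fix $u=\pm A_i$ and let

$$Y_t=\theta\langle u,x^t-x\rangle+32\theta^2\sum_ju_j^2x_j^t(1-x_j^t).$$

Its increment is $\langle f,z\rangle-\zeta$, where $f$ is determined by $x^t$, $|f_j|\le2\theta|u_j|$, and $\zeta=32\theta^2\sum_ju_j^2z_j^2$. Both terms have magnitude at most one. Conditionally on the past, symmetry of $z$ gives

$$\mathbb Ee^{\langle f,z\rangle-\zeta}=\mathbb E\big[e^{-\zeta}\cosh\langle f,z\rangle\big]\le1+\mathbb E\langle f,z\rangle^2-\tfrac12\mathbb E\zeta\le1.$$

The last step uses $U\preceq4\operatorname{diag}U$. Thus $e^{Y_t}$ is a supermartingale, and $Y_0\le8\theta^2\nu^2\le L$. Marking row $i$ forces $Y_t\ge\theta D=2L$ for one of the two signs. By the maximal inequality, this has probability at most $2e^{-L}=2\nu^2/K$.

With probability at least $1/2$, at most $4\nu^2$ rows are marked. Repeat until this happens. At most $8\nu^2<K$ coordinates then remain live, and (F4) rounds them with error $C\nu\sqrt L$. Rounding the others to the nearest integer costs at most one. □

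### B.5 Shared-mask synthesis

*Proof of Theorem 1.* In the present notation, Eq. (3) reads

$$|\langle h_i,m\odot X\rangle-\mu\langle h_i,q\rangle|\le C\Delta+C\epsilon|\langle h_i,q\rangle|,\qquad \epsilon=\Delta/R.\tag{9}$$

Lemma 6 and Eq. (5) give $\eta\le C_1\Delta$ for some $C_1\ge1$. Let $\mathcal D=H[-1,1]^n$ and $\mathcal Z_\varphi=H\operatorname{diag}(\varphi(X))[0,1]^n$. For $\|\lambda\|_1=1$, put $u=H^\top\lambda\in\mathcal U$. The support functions of $\mathcal D$, $\mathcal Z_\varphi$ and $[-1,1]^K$ at $\lambda$ are $\|u\|_1$, $\sum_j[\varphi(X_j)u_j]_+$ and $1$, respectively.

*Part (b).* Lemma 7 for the identity map gives, with probability at least $1-\delta/3$,

$$\mathcal Z_{\mathrm{id}}\subseteq(\mu+C_1\epsilon)\mathcal D+C_1\Delta[-1,1]^K.\tag{10}$$

Every $H(m\odot X)$ belongs to $\mathcal Z_{\mathrm{id}}$, so (b) follows.

*Part (a): the fractional mask.* If $2C_1\epsilon\ge\mu$, the empty mask satisfies Eq. (9). Otherwise $\epsilon<1$. Put $M=1/\epsilon$ and

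$$\varphi(t)=\operatorname{sgn}(t)\big[M-\big||t|-M\big|\big]_+ .$$

This function is odd and 1-Lipschitz, with $\mu_\varphi\ge\mu(1-e^{-M^2/2})\ge\mu-\epsilon$. Lemma 7 gives, with probability at least $1-\delta/3$,

$$(\mu-2C_1\epsilon)\mathcal D\subseteq\mathcal Z_\varphi+C_1\Delta[-1,1]^K.$$

Let $J=\{j:|X_j|\le2M\}$, and let $A$ consist of the columns of $H\operatorname{diag}(X)$ indexed by $J$. The value $\varphi(t)$ lies between $0$ and $t$ and vanishes for $|t|\ge2M$. Hence for every $q$, the linear program

$$x\in[0,1]^J,\qquad\|Ax-(\mu-2C_1\epsilon)Hq\|_\infty\le C_1\Delta$$

is feasible. Set $m_j=0$ outside $J$. It remains to round every such $x$ with error $C\Delta$, on one further event of probability at least $1-\delta/3$.

*Rounding when $\rho<1$.* Here $\epsilon=B\sqrt\Lambda/(\rho V)$. Since $\epsilon<1$, Eq. (5) gives $B^2\ell\le4B^2\Lambda/\rho\le4V^2$. The norm $\|h_i\odot X\|_2$ is $B$-Lipschitz with mean at most $V$. By (F1), with probability at least $1-\delta/3$, all these norms are at most $V+B\sqrt{2\ell}\le4V$.

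The entries of $A$ have magnitude at most $2BM=2\rho V/\sqrt\Lambda$. Lemma 8 therefore gives error $CV\sqrt{\log(1+a^2/\Lambda)}$. As $\Lambda\ge\log(1+a)\ge a/(1+a)$, we have

$$\log(1+a^2/\Lambda)\le\log(1+a+a^2)\le2\Lambda .$$

The error is thus at most $C\Delta$.

*Rounding when $\rho=1$.* Put $\theta=\sqrt\ell/V$. The variable $Z=\sum_i\prod_j\cosh(\theta h_{ij}X_j)$ has mean at most $Ke^{\ell/2}$. By Markov's inequality, $Z\le e^{2\ell}/4$ with probability at least $1-\delta/3$. Fix such an $X$, and round $x$ independently without bias. Each $m_j-x_j$ is centred and lies in $[-1,1]$, so

$$\mathbb E_m\,e^{\theta\|A(m-x)\|_\infty}\le2Z\le e^{2\ell}/2.$$

With probability at least $1/2$, the error is at most $2\ell/\theta=2V\sqrt\ell\le4\Delta$. Repeat until this holds.

The three events used do not depend on $q$, and their total failure probability is at most $\delta$. □

*Proof of Corollary 2.* If $G>0$, rescaling an optimal $m\odot X$ into the cube shows that $d^\star>0$.

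If $d^\star\ge d$, choose $q$ with $\langle h_i,q\rangle\ge R$ for all $i$. When $C\epsilon\le\mu$, Eq. (9) gives $\langle h_i,m\odot X\rangle\ge\mu R-2C\Delta$. Otherwise this bound is negative, and the empty mask meets it.

If $d^\star=d$, every $q$ has a row with $\langle h_i,q\rangle\le R$. By Eq. (10), every mask then has a row with $\langle h_i,m\odot X\rangle\le\mu R+2C_1\Delta$. Multiply by $\sigma/\sqrt n$. Rearranging the lower bound gives Eq. (4), since $\Lambda$ does not involve $n$. □

### B.6 The matching lower bound

Write $S=\max_m\min_i\langle h_i,m\odot X\rangle$. Every $u$ in the convex hull of the rows, even one chosen after the draw, satisfies

$$S\le\sum_j[u_jX_j]_+.\tag{11}$$

Let $W_s=\sum_{j\le s}[X_j]_+$. Given that $k$ of these weights are positive, $W_s$ is a sum of $k$ half-normal variables of mean $2\mu$. The probability that this sum is at most $2\mu k$ is positive for each $k$ and tends to $1/2$, so it is bounded below. Together with (F8), this gives

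$$\Pr\{W_s\le(1-t)\mu s\}\ge ce^{-C_2t^2s}\qquad(0\le t\le1).\tag{12}$$

Let $2\alpha$ be the value of the right side at $t=s^{-1/2}$. Thus $\alpha$ is an absolute constant.

**Lemma 9** (readouts that locate weak groups)**.** *There are $C_3\ge e$ and $c_1\in(0,1/2]$ with the following property. Let $k,l,s$ be positive integers, $K\ge kC_3^l$ and $0<\beta\le c_1\min\{1,\sqrt{l/k}\}$. Then some $H\in[-1,1]^{K\times ks}$ has all row sums equal to $R=\beta ks$, and*

$$\Pr\{S\le(1-s^{-1/2})\mu R\}\ge\alpha .$$

*Proof.* We may assume $l\le k$. We first find few sign vectors whose hull contains a cube. Such inclusions are due to Litvak et al. (2005), and we give a direct argument.

Split $k$ coordinates into $l$ blocks of size at most $2k/l$. Applying (F8) and Cauchy–Schwarz in each block shows that every $z\in\mathbb R^k$ satisfies

$$\Pr\big\{\langle\xi,z\rangle\ge\tfrac13\sqrt{l/k}\,\|z\|_1\big\}\ge(3/32)^l.$$

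By (F7), at most $kC_3^l$ sign vectors meet all these halfspaces. Comparing support functions, their convex hull contains $\frac13\sqrt{l/k}\,[-1,1]^k$.

For each such vector $\chi$, with coordinate mean $\bar\chi$, form the row $\beta\mathbf 1+\frac14(\chi-\bar\chi\mathbf 1)\in[-1,1]^k$. The hull of these rows contains $\beta\mathbf 1+z$ whenever $z$ has sum zero and $\|z\|_\infty\le\frac1{12}\sqrt{l/k}$. Taking $c_1=\alpha/12$, it therefore contains $(\beta k/|I|)\mathbf 1_I$ for every set $I$ with $|I|\ge\alpha k$.

Repeat each column $s$ times, and repeat rows until there are $K$. Let $I$ be the set of column groups whose positive parts $[X_j]_+$ sum to at most $(1-s^{-1/2})\mu s$. By Eq. (12), $\mathbb E|I|\ge2\alpha k$, so $|I|\ge\alpha k$ with probability at least $\alpha$. On that event, Eq. (11) gives the claim. □

*Proof of Theorem 3.* We first treat a normalised problem. Let $N\ge1$, $0<\rho\le2c_0$ and $R=\rho N$, and define $a$ and $\Lambda$ from this $\rho$. We construct $H\in[-1,1]^{K\times N}$, with row sums $R$, such that

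$$\Pr\big\{S\le[\mu R-c\sqrt{N\Lambda}\,]_+\big\}>\delta.\tag{13}$$

Unused columns are zero, and $c_0<\alpha$ is taken sufficiently small.

*Case 1: $\rho\log(1/\delta)\ge\log(1+a)$.* Let $s=\lceil R\rceil\le N$, and give every row the value $R/s$ on the first $s$ coordinates. If $s=1$, then $S=0$ with probability $1/2$. Otherwise $s\le2R$. Take

$$t=\min\Big\{1,\sqrt{\log(1/\delta)/(2C_2s)}\Big\}.$$

By Eq. (12), $S\le(1-t)\mu R$ with probability at least $c\sqrt\delta>\delta$. Either $t=1$, or $tR\ge c\sqrt{R\log(1/\delta)}\ge c\sqrt{N\Lambda}$. This proves Eq. (13).

*Case 2: $\log(1+a)>\rho\log(1/\delta)$.* Here $\sqrt K>\log(1/\delta)$, so $K$ exceeds any prescribed constant when $c_0$ is small. Put

$$l=\Big\lceil\frac{\log(1+a)}{\log C_3}\Big\rceil,\qquad c_2=\min\Big\{\frac{c_1^2}{4},\frac1{4C_3}\Big\},\qquad k_0=\big\lfloor c_2\min\{l/\rho^2,K\}\big\rfloor .$$

We have $C_3^l\le C_3(1+a)$ and $l\le1+a$. Using $k_0\le c_2K$ when $a\le1$, and $k_0\le c_2lK/a^2$ when $a>1$, gives $k_0C_3^l\le K$. For small $c_0$, we have $\rho^2\le c_2$ and $l\le1+\sqrt K\le c_2K$, so $k_0\ge l$. Since $K=a^2/\rho^2$,

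$$\sqrt{lk_0}\ge c\log(1+a)/\rho.\tag{14}$$

If $N\le k_0$, then $\rho^2N\le c_2l$, so Lemma 9 applies with $k=N$, $s=1$ and $\beta=\rho$. It gives $S=0$ with probability at least $\alpha$.

If $N>k_0$, apply Lemma 9 with $k=k_0$, $s=\lceil R/(c_1\sqrt{lk})\rceil$ and $\beta=R/(ks)$. When $s=1$, we again get $S=0$ with probability at least $\alpha$. When $s\ge2$, we have $s\le2R/(c_1\sqrt{lk})$. The columns then fit, because $ks\le2\rho N\sqrt{k/l}/c_1\le N$. By Eq. (14),

$$R^2/s\ge c_1R\sqrt{lk}/2\ge cN\log(1+a)\ge cN\Lambda ,$$

which proves Eq. (13).

*General parameters.* Put $B'=\min\{B,c_0v^2/d\}\ge v$ and $N=\lfloor nv^2/B'^2\rfloor\le n$. If $N=0$, then $nd\le nc_0v^2/B'<v\sqrt n<B$. A single nonzero column with all entries $nd$ is then admissible, and it gives $G=0$ with probability $1/2$.

If $N\ge1$, put $\rho'=nd/(B'N)$. Since $nv^2/2\le B'^2N\le nv^2$, we have $c_0\rho\le\rho'\le2c_0$, where $\rho$ is now as in Eq. (2). By concavity, the corresponding $\Lambda'$ is at least $c_0\Lambda$. Take the matrix of Eq. (13) for $\rho'$, multiply it by $B'$, and pad with zero columns. It is admissible, its row sums are $nd$, and its shortfall is $cB'\sqrt{N\Lambda'}\ge cv\sqrt{n\Lambda}$. Multiplying by $\sigma/\sqrt n$ finishes the proof. □

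### B.7 Coordinatewise rules

*Proof of Proposition 4.* Condition on all $|X_j|$, and let $\xi_j=\operatorname{sgn}X_j$. The value $m_jX_j$ is nonnegative when $\xi_j=1$ and nonpositive when $\xi_j=-1$. Hence $m_jX_j=o_j+z_j\xi_j$ for constants with $|o_j|\le z_j$. If both gains are positive, then

$$|\langle\chi,m\odot X\rangle|<2d\sum_jm_jX_j\le4d\sqrt n\,\|z\|_2\le\|z\|_2/2.$$

But $\langle\chi,m\odot X\rangle$ is a constant plus $\sum_j\chi_jz_j\xi_j$. By (F8) and symmetry, its magnitude is at least $\|z\|_2/2$ with probability at least $3/32$. □

### B.8 Factorised readouts

*Proof of Theorem 5.* We first show that $w(R)\le C\sqrt{R\gamma\log(2K)}$. Rescale so that $\gamma=1$, which gives $|h_{ij}|\le1$. Projecting onto the row space of $F$, we may assume that $W$ has rank at most $K$. Use the ridge projection

$$P=W^\top(WW^\top+RI)^{-1}W,\qquad y=Pg.$$

The singular values of $W(I-P)$ have the form $Rs/(s^2+R)\le\sqrt R/2$. Each coordinate of $H(g-y)$ thus has variance at most $R/4$, and $\mathbb E\|H(g-y)\|_\infty\le C\sqrt{R\log(2K)}$.

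Since $0\preceq P\preceq I$, the variances $\tau_j^2=\mathbb Ey_j^2$ satisfy $\tau_j^2\le P_{jj}\le1/R$ and $\sum_j\tau_j^2\le K$. For $u\in\mathcal U_R$ and $t=\sqrt{2\log(2K)/R}$,

$$\langle g,u\rangle\le\|H(g-y)\|_\infty+tR+\sum_j[|y_j|-t]_+ .$$

The last sum has mean at most $\sum_j(\tau_j^2/t)e^{-t^2R/2}\le1/(2t)\le\sqrt R$. This proves the width bound.

Undo the scaling and put $\Delta=\sqrt{R\gamma\ell}$. Lemma 7 with $B=\gamma$ gives $\eta\le C_1\Delta$, after enlarging $C_1$ if necessary. Equation (10) and the construction of the fractional mask now apply unchanged.

For rounding, the columns of $W\operatorname{diag}(X)$ indexed by $J$ have norm at most $2M\gamma=2R\gamma/\Delta$. By (F6) and a union bound over the rows of $F$, the error is at most $CR\gamma\sqrt\ell/\Delta\le C\Delta$ with probability at least $1/2$. Repeat until this holds. This proves Eq. (9), and the proof of Corollary 2 uses only Eqs. (9) and (10). □

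### B.9 Scope of the guarantees

The results concern the linear-feature model and a fixed finite set of comparisons. They transfer to a nonlinear network only through a uniform surrogate bound $\kappa$, as does the theorem they improve. The leading term of Corollary 2 is correct for every readout matrix. The error term is optimal in the worst case, up to absolute constants that we have not optimised. When $B\ge v^2/d$, we have $\rho=1$, and Theorem 3 shows that the order of the error in Eq. (1) was already optimal.
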